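# Optimal Self-Triggered Sampling for Time-Varying Convex Optimization Without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a time-varying convex objective must be sampled to keep the gradient norm below a tolerance $\delta$. The objective has bounded second and third derivatives and a minimizer in a fixed ball. Strategies are deterministic, and a sample returns the gradient, its time derivative and the Hessian. When samples are taken along a continuous piecewise affine trajectory, the least worst-case sampling frequency is $\Theta(\delta^{-1})$ in every dimension. If the sampling times are fixed in advance, it is $\Theta(\delta^{-3/2})$. When any points may be probed, several at one instant, the least frequency is $\delta^{-3/4}$ in fixed dimension, up to a factor $\log^{1/8}(1/\delta)$, and $\Theta(\delta^{-11/14})$ in high dimension. Fixed schedules then still need $\Omega(\delta^{-1})$. Self-triggering is therefore polynomially better than periodic sampling in the worst case.

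**Keywords:** time-varying optimization, self-triggered control, oracle complexity.

## I. Introduction

This paper concerns the online tracking of a solution of

$$\min_{x\in\mathbb R^n} f(x,t),\qquad t\ge0,$$

where $f$ is convex in $x$ and can be examined only through samples. Such problems arise in control, robotics, signal processing and power systems [3].

Most methods sample periodically. For smooth strongly convex objectives, prediction-correction with period $h$ has error $O(h^2)$ [2], so a frequency of order $\delta^{-1/2}$ gives accuracy $\delta$. Less is known without strong convexity. Madden, Becker and Dall'Anese [4] bound the gradient error of regularized online gradient descent. Kamijima, Marumo and Takeda [5] obtain an objective gap $O(h^{2/3})$, that is, a frequency $O(\delta^{-3/2})$, with first-order samples and weaker smoothness than we assume. Their earlier work [6] bounds time-averaged gradient norms for nonconvex objectives.

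Fazlyab, Nowzari, Pappas, Ribeiro and Preciado [1] proposed letting the data determine each sampling time. They asked for the *least frequent* sampling that keeps the state near the optimum. For strongly convex objectives they gave a self-triggered strategy with a positive minimum inter-sample time, and they compared it with periodic sampling numerically. Adaptive allocation of computations among periodic samples is studied in [7]. These works do not identify the least frequency. Nor do they decide whether self-triggering improves the worst case or only exploits easy instances.

*Statement of contributions:* We answer both questions for deterministic strategies under derivative bounds of the type used in [1]. We drop strong convexity and assume instead that a minimizer stays in a fixed ball. A strategy is *on-path* if, as in [1], it samples at its current state and moves with piecewise constant velocity. A *probing* strategy may sample anywhere, several times at one instant, and pays for each sample. A strategy is *scheduled* if its sampling times are fixed in advance. The least worst-case frequencies are as follows.

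| Sampling | Scheduled | Self-triggered |
|---|---|---|
| On-path, every $n$ | $\Theta(\delta^{-3/2})$ | $\Theta(\delta^{-1})$ |
| Probing, fixed $n$ | $\delta^{-1}$, up to $\log(1/\delta)$ | $\delta^{-3/4}$, up to $\log^{1/8}(1/\delta)$ |
| Probing, $n\ge C\delta^{-11/14}$ | $\Omega(\delta^{-1})$ | $\Theta(\delta^{-11/14})$ |

For $m$-strongly convex objectives in this class, with $\delta\le m\le1/2$, the two on-path frequencies are $\Theta(1/(m\sqrt\delta))$ and $\Theta(1/\sqrt{m\delta})$.

The gain has a simple source. A schedule must be ready at all times for the fastest motion of the minimizer. Fast motion bends the optimal value downward as a function of time, and the total bending per unit time is bounded. A self-triggered strategy pays only for the bending that occurs.

Several ingredients come from earlier work. Giesen et al. [8] used concavity of the optimal value to approximate offline solution paths by $O(\varepsilon^{-1/2})$ solutions. Our energy balance follows the viewpoint of rate-independent systems [9]. Newton steps regularized by the square root of the gradient norm appear in [10], and nested regularizers in [11], [12]. We use the static solver of [13] and adapt the hard chain of [14].

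*Notation:* Norms are Euclidean or induced operator norms. Subscripts denote partial derivatives. The letter $C$ and the constants in $O,\Omega,\Theta$ are absolute. Throughout, $\delta$ is smaller than a suitable absolute constant.

## II. Preliminaries and Problem Statement

Fix $m\in[0,1/2]$. The case $m=0$ is our main interest.

**Assumption 1.** The function $f$ is $C^3$ and satisfies $mI\preceq\nabla_{xx}f\preceq I$. The norms of $\nabla_{xt}f$, $\nabla_{xxx}f$, $\nabla_{xxt}f$ and $\nabla_{xtt}f$ are at most $1$.

**Assumption 2.** For each $t$, the function $f(\cdot,t)$ has a minimizer in the closed unit ball.

The unit bounds are a normalization, reached by rescaling $x$, $t$ and $f$. Assumption 2 is not made in [1]. It excludes objectives such as $mx^2/2-tx$, whose minimizer moves at top speed forever. Assumption 1 gives

$$\big\|\nabla_xf(x+d,t+s)-\nabla_xf-\nabla_{xx}f\,d-s\nabla_{xt}f\big\|\le\tfrac12(\|d\|+|s|)^2,\tag{1}$$

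where the last three terms are evaluated at $(x,t)$.

A *sample* at $(q,t)$ returns $\nabla_xf$, $\nabla_{xx}f$ and $\nabla_{xt}f$ at that point. A *strategy* samples at points $(q_k,t_k)$ with $0=t_0\le t_1\le\cdots$, finitely often in every bounded interval. From the answers up to index $k$ it deterministically chooses $t_{k+1}$, $q_{k+1}$ and the state $x(t)$ on $[t_k,t_{k+1})$. The state may jump.

The strategy is *on-path* if the times increase strictly, $x(0)=0$, $q_k=x(t_k)$, and $x$ is continuous and affine on each $[t_k,t_{k+1}]$. It is *scheduled* if $(t_k)$ does not depend on $f$. A scheduled strategy may still choose its states and sample points adaptively.

A strategy is *admissible* if, for every $f$ satisfying Assumptions 1 and 2,

$$\|\nabla_xf(x(t),t)\|\le\delta\qquad\text{for all }t\ge1.\tag{2}$$

In terms of the Lyapunov function $V=\frac12\|\nabla_xf\|^2$ of [1], this says $V\le\delta^2/2$. The *frequency* of a strategy is

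$$\limsup_{T\to\infty}\ \frac1T\,\sup_f\ \#\{k:t_k\le T\}.$$

**Problem 1.** Find the least frequency of an admissible strategy, with and without the on-path and scheduling restrictions.

## III. Self-Triggered Strategies

### A. Dissipation Bound

Put

$$\gamma=\delta/3,\qquad \mu=m+\gamma,\qquad F(x,t)=f(x,t)+\tfrac\gamma2\|x\|^2 .$$

The function $F(\cdot,t)$ is $\mu$-strongly convex and its minimizer lies in the unit ball. Hence $\|\nabla_xF(x,t)\|\le\gamma$ implies

$$\|x\|\le2,\qquad\|\nabla_xf(x,t)\|\le\delta,\qquad F(x,t)-\min F(\cdot,t)\le\frac{\gamma^2}{2\mu}.\tag{3}$$

Define the *dissipation* of a trajectory over a time interval by

$$D=-\int\langle\nabla_xF(x(t),t),\dot x(t)\rangle\,dt .$$

It is the decrease of $F$ caused by the trajectory's own motion.

**Lemma 1 (Dissipation bound).** Let $x$ be continuous and piecewise affine on $[T_0,T_1]$, where $T_0\ge1$, and suppose $\|\nabla_xF(x(t),t)\|\le\gamma$ there. Then
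$$D\le2\gamma\mu^{-1/2}(T_1-T_0+1).$$

*Proof:* See Appendix A.

We will count samples by charging them to this dissipation.

### B. Sampling Along the Trajectory

Let $K$ be a large absolute constant, and set

$$\rho=\sqrt\gamma/K,\qquad \sigma=K^{-4}\min\{\gamma,\mu\sqrt\gamma\}.$$

**Algorithm 1.** Start at $x=0$, $t=0$ and repeat the following. Sample at $(x,t)$ and form $g=\nabla_xF$, $H=\nabla_{xx}F$ and $b=\nabla_{xt}F$. Let $a=\|g\|$ and $\lambda=K\sqrt{\max\{a,\gamma/4\}}$.

1. *Prediction step, if $a\le\gamma/4$.* Let $d(s)=-(H+\lambda I)^{-1}(g+sb)$. Take the largest $s\in(0,\rho]$ with $\|d(s)\|\le\rho$. Move to $x+d(s)$ at constant velocity in time $s$.
2. *Correction cycle, if $a>\gamma/4$.* Put $y_0=x$. For $i=0,1,2$, let $g_i,H_i$ be the gradient and Hessian of $F$ sampled at $(y_i,t+i\sigma)$, and move at constant velocity in time $\sigma$ to
$$y_{i+1}=y_i-(H_i+\lambda I)^{-1}\big(g_i+\lambda(y_i-y_0)\big).$$

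A correction cycle consists of three Newton steps toward a proximal point. In a flat region, the exact proximal step reduces the gradient norm by much less than the Taylor error in (1), so such errors could accumulate. The next lemma shows that three steps prevent this, however small $\mu$ is.

**Lemma 2 (Correction cycle).** Suppose a cycle starts with $\gamma/4<a\le1$, and let $a_+$ be the norm of $\nabla_xF$ at its end. For large $K$, and with $C$ independent of $K$:

(i) $a_+\le a-6\sigma$;

(ii) $\|\nabla_xF\|\le(1+C/K^2)a$ throughout the cycle;

(iii) the cycle dissipates at least $(a_+^2-Ca^2/K^2)/\lambda$.

*Proof:* See Appendix B.

**Theorem 1.** Let Assumptions 1 and 2 hold, with any $n\ge1$ and $m\in[0,1/2]$.

(i) Algorithm 1 is an admissible on-path strategy. Its inter-sample times are at least $\sigma$, and its frequency is $O\big(\delta^{-1/2}(m+\delta)^{-1/2}\big)$.

(ii) Some admissible scheduled on-path strategy has frequency $O\big(\delta^{-1/2}(m+\delta)^{-1}\big)$.

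*Proof:* See Appendix C.

### C. Sampling Off the Trajectory

A probing strategy can cross a flat region by calling a static solver. We use two known solvers.

**(S1)** Let $G$ be convex with $1$-Lipschitz Hessian. From a point within distance $r$ of a minimizer, a point with objective gap at most $\varepsilon$ can be found with $O(1+(r^3/\varepsilon)^{2/7})$ evaluations of the gradient and Hessian [13, Algorithm 4 and Theorem 5].

**(S2)** Let $G$ be convex, with $\nabla^2G\preceq2I$ and a minimizer in the unit ball. After $k$ gradient evaluations of the center-of-gravity method, some evaluated point has gap at most $C(1-1/e)^{k/n}$ [15, Theorem 2.1]. Since $\|\nabla G\|^2$ is at most four times the gap, $O(n\log(1/\varepsilon))$ evaluations find a point with gradient norm at most $\varepsilon\le1/2$.

Long moves are expensive but rare, so we handle each length scale separately. Let $R$ be a large absolute constant, and put $Q=\lceil120\sqrt R\rceil$ and $\Lambda=n\log(1/\delta)$. Define

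$$r_0=1,\qquad r_1=\min\{\tfrac12,\sqrt\delta\,\Lambda^{7/4}\},\qquad r_{j+1}=r_j/R\quad(j\ge1),$$

$$\gamma_j=10^{-j}\delta/2,\qquad\lambda_j=\gamma_j/r_j,\qquad\eta_j=\gamma_jr_j .$$

Let $J$ be the first index with $20r_J^2\le\gamma_J$. Then $J\ge2$. The strategy maintains centers $c_0=0,c_1,\dots,c_J$, which define

$$G_j(x,t)=f(x,t)+\sum_{i=0}^j\frac{\lambda_i}2\|x-c_i\|^2,\qquad z_j(t)=\arg\min_xG_j(x,t).$$

**Algorithm 2.** The operation Refresh$(j)$ at time $t$ computes, for $i=j,\dots,J$ in turn, a new center $c_i$ with

$$G_{i-1}(c_i,t)-\min G_{i-1}(\cdot,t)\le\eta_i/40.\tag{4}$$

It uses (S1) started at $c_{i-1}$, except that it uses (S2) when $i=1$ and $r_1<1/2$. It then samples at $c_J$ and sets, for $s\ge t$,

$$x(s)=c_J-\nabla_{xx}G_J(c_J,t)^{-1}\big[\nabla_xG_J(c_J,t)+(s-t)\nabla_{xt}f(c_J,t)\big].\tag{5}$$

A center $c_j$ with $j\ge1$ *expires* at time $s$ if one of the following holds:

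- (a) $\|x(s)-c_j\|\ge r_j$;
- (b) $j=J$ and $s-t\ge r_J$;
- (c) $j<J$, and $Q$ centers of level $j+1$ have expired since $c_j$ was computed.

Begin with Refresh$(1)$ at time $0$. As soon as some center expires, call Refresh$(j)$ for the smallest expired level $j$. Several refreshes may occur at one instant.

The next expiration time can be read off from (5), so the strategy is self-triggered.

**Lemma 3 (Invariants).** At all times, including immediately before and after each refresh once the state is defined, and for $0\le j\le J$,

$$\|\nabla_xG_j(x(s),s)\|\le0.4\gamma_j,\qquad\|x(s)-z_j(s)\|\le0.4r_j,\qquad\|z_j(s)-c_j\|\le1.4r_j .$$

*Proof:* See Appendix D.

To count expirations we use the geometry of concave functions. For an interval $I$, let $kI$ be the concentric interval $k$ times as long. Call a concave function $v:\mathbb R\to\mathbb R$ *$\eta$-flat on $I$* if some affine $\ell$ satisfies $\ell\le v\le\ell+\eta$ on $3I$. Part (ii) below is a variant of the classical square-root law for piecewise linear approximation [16].

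**Lemma 4 (Flatness).** Let $v$ be $\eta$-flat on $I$, with affine function $\ell$.

(i) If $u\ge v$ is concave and $u\le v+\eta$ at some point of $I$, then $u\le\ell+6\eta$ on $3I$.

(ii) For $0<\eta'\le\eta$, the interval $I$ splits into at most $15\sqrt{\eta/\eta'}$ intervals on which $v$ is $\eta'$-flat.

*Proof:* See Appendix E.

**Theorem 2.** Let Assumptions 1 and 2 hold, with any $n\ge1$.

(i) Algorithm 2 is admissible and also keeps $f(x(t),t)-\min f(\cdot,t)\le3\delta$. Its frequency is
$$O\Big(\min\big\{\delta^{-11/14},\ \delta^{-3/4}(n\log(1/\delta))^{1/8}\big\}\Big).$$

(ii) Some admissible scheduled strategy has frequency $O(\delta^{-1}n\log(1/\delta))$.

*Proof:* See Appendix F.

## IV. Optimality

**Theorem 3.** The following bounds hold for the class defined by Assumptions 1 and 2.

(i) For $n\ge1$ and $m\in[0,1/2]$, every admissible on-path strategy has frequency $\Omega\big(\delta^{-1/2}(m+\delta)^{-1/2}\big)$. If it is scheduled, its frequency is $\Omega\big(\delta^{-1/2}(m+\delta)^{-1}\big)$.

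(ii) For $n\ge1$ and $m=0$, every admissible strategy has frequency $\Omega(\delta^{-3/4})$. If it is scheduled, its frequency is $\Omega(\delta^{-1})$.

(iii) For $n\ge C\delta^{-11/14}$ and $m=0$, every admissible strategy has frequency $\Omega(\delta^{-11/14})$. This remains true if (2) is replaced by $f(x(t),t)-\min f(\cdot,t)\le\delta$.

*Proof:* See Appendix G.

Together, Theorems 1–3 give the table in Section I. They also show that $\Theta(\delta^{-11/14})$ is the least frequency for tracking the objective gap in high dimension.

**Remark 1.** The exponent $11/14$ equals $1/2+2/7$. The first term comes from the $\delta^{-1/2}$ times per unit time that the objective can change unpredictably. The second comes from the cost of one static solve. An optimal strategy thus spends, up to a constant, the samples of one static solve per $\sqrt\delta$ units of time, even though the gradient at a fixed point can drift by $\delta$ in time $\delta$.

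## V. Conclusion

For smooth convex objectives with bounded minimizers, choosing sampling times from the data lowers the exponent of the worst-case sampling frequency. In the on-path model of [1], we determined the least frequency up to absolute constants, with or without strong convexity. With probing, we determined it up to constants in high dimension and up to a logarithmic factor in fixed dimension.

Algorithm 2 relies on simultaneous samples and has very large constants, so it should be read as a complexity bound. The logarithmic gaps, the rate in intermediate dimensions, and the exact exponent of scheduled probing in high dimension remain open.

## Appendix

### A. Proof of Lemma 1

Subtracting $F(0,t)$ from $F$ does not change $D$, so assume $F(0,t)=0$. Then $|F_t(x,t)|$ and $|F_{tt}(x,t)|$ are at most $\|x\|$. In particular, $v(t)=\min F(\cdot,t)$ is $1$-Lipschitz.

Put $s=\gamma/\sqrt{2\mu}\le1$. By (3) and Taylor's theorem,

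$$v(t-s)\le F(x(t),t-s)\le v(t)+s^2-sF_t(x(t),t)+s^2 .$$

Thus $F_t(x(t),t)\le(v(t)-v(t-s))/s+2s$. The difference quotient integrates over $[T_0,T_1]$ to

$$\frac1s\int_{T_1-s}^{T_1}v-\frac1s\int_{T_0-s}^{T_0}v\le v(T_1)-v(T_0)+s .$$

The chain rule and (3) now give

$$D=F(x(T_0),T_0)-F(x(T_1),T_1)+\int_{T_0}^{T_1}F_t(x(t),t)\,dt\le s^2+s+2s(T_1-T_0).$$

This is at most $2s(T_1-T_0+1)$. ∎

### B. Proof of Lemma 2

Let the cycle start at $(x,t)$. Let $\bar x=x+d$ minimize $P(y)=F(y,t)+\frac\lambda2\|y-x\|^2$, so that $\bar g:=\nabla_xF(\bar x,t)=-\lambda d$. Put

$$r=a/\lambda,\quad\Delta=a-\|\bar g\|,\quad\xi=\Delta/a,\quad\beta=\langle\bar g-g,d\rangle,\quad u_i=\|y_i-\bar x\|.$$

Then $r^2=a/K^2$ and $r/\lambda=K^{-2}$.

*The exact proximal step.* Strong convexity and Cauchy–Schwarz give $\mu\|d\|^2\le\beta\le\|d\|\Delta$. Since $d\ne0$, we get $0<\xi\le1$, $u_0=\|d\|\le r$, and $\Delta\ge\mu(a-\Delta)/\lambda$. Therefore, for $K\ge4$,

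$$\Delta\ge\frac{\mu a}{\lambda+\mu}\ge\min\Big\{\frac\gamma8,\frac{\mu\sqrt\gamma}{4K}\Big\}\ge K^2\sigma,\qquad\text{so}\qquad\sigma\le r^2\xi.\tag{6}$$

*The first Newton step.* We have $(H+\lambda I)(y_1-\bar x)=\bar g-g-Hd$, and

$$\|\bar g-g\|^2=a^2-\|\bar g\|^2-2\lambda\beta\le2a^2\xi .$$

The function $q(s)=d^\top\nabla_{xx}F(x+sd,t)\,d$ is nonnegative and $r^3$-Lipschitz. Its integral over $[0,1]$ is $\beta\le ra\xi$. Integrating only over $[0,\sqrt\xi]$ gives

$$d^\top Hd=q(0)\le\beta/\sqrt\xi+r^3\sqrt\xi/2\le2ra\sqrt\xi .$$

Diagonalizing $H$ shows that $\|(H+\lambda I)^{-1}Hd\|^2\le d^\top Hd/(4\lambda)$. Combining these bounds yields $u_1\le3r\xi^{1/4}$.

*The next two steps.* The sampled $g_i,H_i$ differ from their values at time $t$ by at most $2\sigma$. Expanding $\nabla P(\bar x)=0$ about $y_i$ gives, whenever $u_i\le1$,

$$\lambda u_{i+1}\le u_i^2/2+4\sigma.\tag{7}$$

By (6), it follows for large $K$ that $u_2\le r\sqrt\xi$ and $u_3\le5r\xi/K^2$.

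*The gradients.* The Newton equation and (1) give $\|\nabla P(y_{i+1})\|\le C(u_i^2+u_{i+1}^2+\sigma)$. Also $\nabla_xF(y,t)-\bar g=\nabla P(y)-\lambda(y-\bar x)$. With (7), this shows

$$\|\nabla_xF(y_{i+1},t)-\bar g\|\le C(u_i^2+u_{i+1}^2+\sigma).\tag{8}$$

For $i=2$ the right side is at most $Cr^2\xi=C\Delta/K^2$. Adding the drift $3\sigma$ gives $\big|a_+-\|\bar g\|\big|\le C\Delta/K^2$. Hence $a_+\le a-\Delta/2\le a-6\sigma$, which is (i).

For every $i$, the right side of (8) is at most $Cr^2$. Each segment has length at most $6r$. On it, the gradient therefore differs by at most $Cr^2$ from the linear interpolation of its endpoint values at time $t$. This proves (ii).

Finally, $D\ge F(x,t)-F(y_3,t)-C\sigma r$. By convexity,

$$F(x,t)-F(\bar x,t)\ge\|\bar g\|^2/\lambda,\qquad F(y_3,t)-F(\bar x,t)\le Cau_3 .$$

Both $\sigma r$ and $au_3$ are at most $Ca^2/(\lambda K^2)$, and $\|\bar g\|^2\ge a_+^2-Ca^2/K^2$. This proves (iii). ∎

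### C. Proof of Theorem 1

*Prediction steps.* Here $\lambda\rho=\gamma/2$ and $\|d(s)\|\le(\gamma/4+s)/\lambda$. The chosen $s$ therefore exists and satisfies $s\ge\gamma/4\ge\sigma$. Either $\|d\|=\rho$, in which case we call the step *full*, or $s=\rho$. By (1), for $0\le u\le1$,

$$\nabla_xF(x+ud,t+us)=(1-u)g-u\lambda d+e(u),\qquad\|e(u)\|\le2\gamma/K^2 .$$

So the gradient norm stays below $3\gamma/4$, and every prediction step dissipates at least $-\gamma\rho$. Integrating against $-d$ shows that a full step dissipates at least

$$\gamma\rho\Big(\frac14-\frac18-\frac2{K^2}\Big)\ge\frac{\gamma\rho}{10}.$$

*Admissibility.* Initially $a\le1$. Each cycle lasts $3\sigma$ and reduces $a$ by at least $6\sigma$, so the first prediction step starts by time $1/2$. From then on, every step or cycle starts with $a\le3\gamma/4$. Lemma 2(ii) gives $\|\nabla_xF\|\le\gamma$ at all later times, and (3) gives (2).

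*Counting.* Consider the steps and cycles contained in $[1,T]$. In a cycle, $\rho/\gamma\le1/\lambda\le2\rho/\gamma$. By Lemma 2(iii), a cycle with $a_+>\gamma/4$ dissipates at least $\gamma\rho/20$. Any other cycle dissipates at least $-\gamma\rho/20$ and is followed by a prediction step.

Let $N_1$ count the full steps and the cycles with $a_+>\gamma/4$. Let $N_2\le T/\rho$ count the other prediction steps. Pair each remaining cycle with the step that follows it. Lemma 1 gives

$$\frac{\gamma\rho}{20}N_1-2\gamma\rho(N_2+1)\le\frac{2\gamma T}{\sqrt\mu}.$$

Since $\mu\le1$, the number of samples in $[1,T]$ is $O(N_1+N_2+1)=O(T/(\rho\sqrt\mu))$. The at most $1+1/\sigma$ earlier samples do not affect the frequency. This proves (i).

*Scheduled sampling.* Sample with period $\sigma$. Run a correction cycle when $a>\gamma/4$, and otherwise rest for one period. After the initial phase, every cycle starts with $a\le\gamma/4+\sigma$. Hence $\|\nabla_xF\|\le\gamma/2$ for $t\ge1$. If $\mu\le K\sqrt\gamma$, the frequency $1/\sigma$ has the required order.

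If $\mu>K\sqrt\gamma$, switch at the first sample after time $1$ to the period $h=\mu\rho$ and the Newton displacement $d=-H^{-1}(g+hb)$, as in [1], [2]. If $\|g\|\le\gamma/2$, then $\|d\|\le3\rho/2$. By (1), the gradient along the step is within $4\gamma/K^2$ of $(1-u)g$. Its norm is thus at most $\gamma$ throughout, and at most $\gamma/2$ at the next sample. This proves (ii). ∎

### D. Proof of Lemma 3

Let $t$ be the time of the latest refresh. Suppose that $s-t\le r_J$, that $\|x-c_J\|\le r_J$, and that $\|x-c_i\|\le2r_i$ for all $i>j$. By (1) and (5), $\|\nabla_xG_J\|\le2r_J^2\le\gamma_J/10$. Since $G_j$ is $\lambda_j$-strongly convex,

$$\|\nabla_xG_j(x,s)\|\le\frac{\gamma_J}{10}+2\sum_{i>j}\gamma_i\le0.4\gamma_j,\qquad\|x-z_j\|\le0.4r_j.\tag{9}$$

Note also that $\|z_0\|\le1$ always. We argue by induction over the refreshes.

While time advances, up to and including the next expiration, we have $s-t\le r_J$ and $\|x-c_i\|\le r_i$ for all $i\ge1$. So (9) gives all three invariants.

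Now consider Refresh$(j)$. For $i<j$, the points $c_i,z_i$ do not change. For $i\ge j$, we have $G_i\ge G_{i-1}$ with equality at $c_i$. Thus (4) gives $G_i(c_i,t)-\min G_i(\cdot,t)\le\eta_i/40$, and so $\|z_i-c_i\|\le r_i/4$. The third invariant therefore holds at every level.

Let $H=\nabla_{xx}G_J(c_J,t)$, and let $\bar H$ be the average Hessian on the segment from $c_J$ to $z_J$. Then $x(t)-c_J=H^{-1}\bar H(z_J-c_J)$ and $\|\bar H-H\|\le r_J\le\lambda_J$. Hence $\|x(t)-c_J\|\le r_J/2$.

Apply (9) at levels $J,J-1,\dots,0$ in turn. At level $i$, it combines with the third invariant to give $\|x-c_i\|\le1.8r_i$, as the next application requires. ∎

### E. Proof of Lemma 4

(i) The concave function $u-\ell$ is nonnegative on $3I$ and at most $2\eta$ at some $t_0\in I$. For any $t\in3I$, the point $t_0$ is a convex combination of $t$ and an endpoint of $3I$, with weight at least $1/3$ on $t$. Hence $(u-\ell)(t)\le6\eta$.

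(ii) On $2I$ the slopes of $v-\ell$ have magnitude at most $2\eta/|I|$, so their total drop is at most $4\eta/|I|$. Starting with $I$, bisect every interval on which $v$ is not $\eta'$-flat.

A concave function exceeds a chord by at most a quarter of the interval's length times the slope drop. So if $I'$ is bisected, the slope drops by more than $\eta'/|I'|$ in the interior of $3I'$. In generation $k\ge1$, these interiors lie in $2I$ and overlap at most threefold.

At most $\min\{2^k,12\cdot2^{-k}\eta/\eta'\}$ intervals of generation $k$ are therefore bisected, and this also holds for $k=0$. The sum over $k$ is at most $14\sqrt{\eta/\eta'}$. The final number of intervals exceeds the number of bisections by one. ∎

### F. Proof of Theorem 2

Lemma 3 at level $0$ and $\|z_0\|\le1$ give $\|x\|\le1.4$ and $\|\nabla_xf\|\le1.8\gamma_0\le\delta$. By convexity, the objective gap is at most $2.4\delta$. It remains to count samples.

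*Concavity in time.* Replace $f$ by $f(x,t)-f(0,t)$, extend it to $t<0$ by its tangent in $t$, and subtract $2t^2$. No sample, minimizer or gap changes. For $\|x\|\le3$, the function $f(x,t)+t^2/2$ is now concave in $t$, and $|f_t+4t|\le3$.

For a fixed list of centers, define

$$v_j(t)=\min_{\|x\|\le3}G_j(x,t),\qquad t\in\mathbb R .$$

Then $v_j(t)+t^2/2$ is concave, so $\eta$-flatness of $v_j$ on $I$ forces $|I|\le\sqrt\eta$. The slopes of $v_0$ are within $3$ of $-4t$, so $v_0$ is $14$-flat on every unit interval. By Lemma 3, all $c_j$ and $z_j$ lie in the ball of radius $3$ while their centers are in use. At such times, $v_j$ equals the unconstrained minimum.

Minimality of $J$ gives

$$r_{j-1}^2>\gamma_j/2\qquad(1\le j\le J).\tag{10}$$

In particular, $\lambda_J\le R\sqrt{2\gamma_J}\le1$.

*Claim.* Suppose $c_j$ is computed at a time in $I$, and $v_{j-1}$, formed from the centers then in use, is $\eta_j/40$-flat on $I$. Then this center does not expire in $I$.

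We use downward induction on $j$. Apply Lemma 4(i) and (4) to $u(t)=G_{j-1}(c_j,t)=G_j(c_j,t)$. This gives

$$\ell\le v_{j-1}\le v_j\le u\le\ell+0.15\eta_j\qquad\text{on }3I.\tag{11}$$

While $c_j$ is in use during $I$, strong convexity and (11) give $\|z_j-c_j\|\le\sqrt{0.3}\,r_j$. By Lemma 3, $\|x-c_j\|\le0.95r_j$, which excludes (a).

If $j=J$, then $|I|\le\sqrt{\eta_J/40}<r_J$, because $\eta_J=\lambda_Jr_J^2$. This excludes (b).

Suppose $j<J$. By (11), $v_j$ is $0.15\eta_j$-flat on $I$. Lemma 4(ii) splits $I$ into at most $15\sqrt{60R}<Q$ intervals on which $v_j$ is $\eta_{j+1}/40$-flat. Suppose two centers of level $j+1$, both computed under $c_j$, expired in one of these intervals. The later one would then be both computed and expired there, contrary to the induction hypothesis. This excludes (c) and proves the claim.

*Counting.* By Lemma 4(ii), for $T\ge1$ the interval $[0,T]$ is covered by $O(T/\sqrt{\eta_1})$ intervals on which $v_0$ is $\eta_1/40$-flat. By the claim, each contains at most one expiration at level $1$. By rule (c), at most $Q$ centers of level $j+1$ are computed per center of level $j$. Level $j$ therefore uses $O(TQ^{j-1}/\sqrt{\eta_1})$ centers. In particular, refreshes cannot accumulate in finite time.

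For $j\ge2$, Lemma 3, (S1) and (10) bound the cost of one center by $O((r_{j-1}^3/\eta_j)^{2/7})$. This also covers the sample at $c_J$. The resulting bounds on the total costs of successive levels have ratio

$$Q\,(10/R^2)^{2/7}\le CR^{-1/14},$$

with $C$ independent of $R$. We fix $R$ so that this ratio is at most $1/2$. If $S$ bounds the cost of one center $c_1$, the frequency is then

$$O\Big((\delta r_1)^{-1/2}\big[S+(r_1^2/\delta)^{2/7}\big]\Big).\tag{12}$$

If $r_1=1/2$, then (S1) gives $S=O(\delta^{-2/7})$, and (12) is $O(\delta^{-11/14})$.

Otherwise $r_1=\sqrt\delta\Lambda^{7/4}$. The gap of $G_0$ is at most $\|\nabla_xG_0\|^2/(2\lambda_0)$, so (S2) achieves (4) with $S=O(\Lambda)$. Then (12) is $O(\delta^{-3/4}\Lambda^{1/8})$. In each case, the bound obtained is the smaller of the two up to a constant. This proves (i).

For (ii), apply (S2) to $f(\cdot,t)$ every $\delta/2$ units of time, with a fixed number $O(\Lambda)$ of samples. This finds a point with gradient norm at most $\delta/2$, which is held until the next solve. ∎

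### G. Proof of Theorem 3

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'\le2$ and $|\chi''|\le8$. The bump $\psi(s)=\chi(1-|s|)$ is smooth and obeys the same bounds on the magnitudes of its derivatives.

**Scalar instances.** For (i) and (ii) we use objectives

$$f(x,t)=\int_0^{x_1}g(s,t)\,ds+\frac m2\sum_{i>1}x_i^2,$$

and write $x$ for the first coordinate. For a slope $\theta$ with $\max\{m,49\delta\}\le\theta\le1/2$, and for $\tau\ge3$, define

$$g^{\rm osc}(x,t)=\theta\Big(x-\tfrac12\sin(t/\sqrt\theta)\Big),$$

$$g^\tau(x,t)=\theta x+\tfrac1{64}\operatorname{sign}(x)\,\chi(2|x|-1)-\Big(\tfrac1{64}+\tfrac\theta2\Big)\sin(t-\tau).$$

Both satisfy $\theta\le g_x\le3/4$ and $|g_t|\le1/2$, and their second derivatives are bounded by $1/2$. Each has a unique zero $y(t)\in[-1,1]$. An admissible strategy keeps $|x(t)-y(t)|\le\delta/\theta$ for $t\ge1$.

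Put $w=7\sqrt\delta\le\sqrt\theta$. A *crossing* is an interval $[\alpha,\beta]$, with $\alpha\ge2$, on which $y$ increases from $-1/4$ to $1/4$. In both families, $y$ increases on all of $[\alpha-w,\beta]$.

For $g^{\rm osc}$, crossings recur with period $2\pi\sqrt\theta$, and the intervals $[\alpha-w,\beta]$ are disjoint. For $g^\tau$, there is a crossing of length $O(\theta)$ centered at $\tau$.

The perturbations $p$ below have first derivatives bounded by $\sqrt\delta$ and second derivatives bounded by $1/2$. They therefore preserve the upper bounds in Assumption 1.

**(i)** Take $\theta=\max\{m,49\delta\}$ and run an on-path strategy through a crossing. Let $X(t)$ be the maximum of $-1/8$ and the positions sampled during $[\alpha,t)$. Positions sampled during $(\alpha-w,\alpha)$ are at most $-1/4+1/49<-1/8$.

Suppose $x(t')\ge X(t')+w$ for some $t'\in[\alpha,\beta]$. Add to $g$ the perturbation

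$$p(x,t)=3\delta\,\chi\Big(\frac{x-X(t')}w\Big)\chi\Big(\frac{t-\alpha+w}w\Big).$$

It is nonnegative, nondecreasing in $x$, and zero at $x=-1$, so both assumptions still hold. It changes no sample before $t'$, and hence does not change $x(t')$. But the new gradient at $(x(t'),t')$ is at least $2\delta$, a contradiction.

Each sample thus raises $X$ by less than $w$. Since $X(\alpha)=-1/8$ and $x(\beta)>1/8$, every crossing contains $\Omega(1/w)$ samples. The instance $g^{\rm osc}$ forces frequency $\Omega(1/(w\sqrt\theta))$. A schedule must serve every $g^\tau$, so it needs $\Omega(1/w)$ samples within $O(\theta)$ of every $\tau\ge3$. Its frequency is $\Omega(1/(w\theta))$.

**(ii)** Take $m=0$ and $\theta=\sqrt\delta$. For $t'$ in a crossing, consider

$$p(x,t)=3\delta\,\psi\Big(\frac{x-x(t')}w\Big)\psi\Big(\frac{t-t'}w\Big).$$

Since $|p_x|\le\theta$ and $p(\pm1,t)=0$, the function $g+p$ defines a valid instance. The strategy must sample in the box $|x-x(t')|<w$, $t'-w<t\le t'$. Otherwise it has the same state at time $t'$ on $g+p$ and violates (2).

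Choose the times $t'$ at which $y=-1/4+3kw$, for $0\le k\le1/(6w)$. Since $|x(t')-y(t')|\le w/7$, their boxes are disjoint. Hence $[\alpha-w,\beta]$ contains $\Omega(1/w)$ samples.

The instance $g^{\rm osc}$ forces frequency $\Omega(1/(w\sqrt\theta))=\Omega(\delta^{-3/4})$. The instances $g^\tau$ force a schedule to have frequency $\Omega(1/(w(w+\theta)))=\Omega(\delta^{-1})$.

**(iii)** We construct $f$ on $[0,3]$ so that it vanishes, with all derivatives, at both ends, and so that the strategy takes $\Omega(\delta^{-11/14})$ samples in $[0,3)$. Repeating the construction on $[3,6],[6,9],\dots$ proves the claim.

*The instance.* Let $N$ be the largest even integer with $N^{-7/2}\ge4000\delta$. Put $\zeta=N^{-3/2}/3$ and $h=\zeta^2/64$. Define an even convex function $\varphi$ by

$$\varphi(0)=0,\qquad\varphi'(s)=h\,\chi(s/\zeta-1)\quad(s\ge0).$$

It vanishes on $[-\zeta,\zeta]$ and satisfies $\varphi'(2\zeta)=h$, $|\varphi'|\le h$, $\varphi''\le\zeta/32$ and $|\varphi'''|\le1/8$.

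Let $\omega=C_1\sqrt\delta$ for a large constant $C_1$. Put $B=\lfloor1/(2\omega)\rfloor$ and $\tau_k=1+(2k-1)\omega$ for $1\le k\le B$. Given orthonormal vectors $u_{k,i}$, with $k\le B$ and $i\le N$, define the *links* of block $k$ by

$$\ell_{k,1}=u_{k,1}/\sqrt N-u_{k,2},\qquad\ell_{k,i}=u_{k,i}-u_{k,i+1}\ \ (1<i<N),\qquad\ell_{k,N}=u_{k,N}.$$

The objective is

$$f(x,t)=\sum_{k,i}\Big[\chi(t)\chi(3-t)\,\varphi(\langle\ell_{k,i},x\rangle)-h\,\psi\Big(\frac{t-\tau_k}\omega\Big)\langle\ell_{k,i},x\rangle\Big].$$

Each block is a chain of the type in [14]. Rescaling its first coordinate makes the linear term small, because $h\sum_i\ell_{k,i}=hu_{k,1}/\sqrt N$ has norm $O(\delta)$.

*The assumptions.* The map $x\mapsto(\langle\ell_{k,i},x\rangle)_{k,i}$ has norm at most $2$. Hence $\|\nabla_{xxx}f\|\le1$, while $\nabla_{xx}f$ and $\nabla_{xxt}f$ are $O(\zeta)$.

The terms containing $\varphi$ contribute $O(h\sqrt{BN})=o(1)$ to $\nabla_{xt}f$ and $\nabla_{xtt}f$. The pulses occupy nonoverlapping subintervals of $[1,2]$ and contribute $O(\delta/\omega^2)$, which is at most $1/2$ for large $C_1$.

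At each time, at most one pulse is active. A minimizer is obtained by giving all links of that block a suitable common value $s\in[0,2\zeta]$ and all other links the value $0$. Its nonzero coordinates are $N^{3/2}s$ and $(N+1-i)s$ for $2\le i\le N$. Its norm is at most $2\sqrt2N^{3/2}\zeta\le1$. Both assumptions therefore hold.

*Undiscovered vectors force an error.* Suppose $x\perp u_{k,i}$ for all $i\ge N/2$. The vector $e=\sqrt Nu_{k,1}+\sum_{i\ge2}u_{k,i}$ is orthogonal to every link except $\ell_{k,N}$, with which it has inner product $1$. Thus $\langle\nabla_xf(x,\tau_k),e\rangle=-h$, and

$$\|\nabla_xf(x,\tau_k)\|\ge h/\sqrt{2N}>\delta .$$

The links are linearly independent, so the objective gap is the sum of their separate gaps. Each link of block $k$ with value $0$ contributes at least $h\zeta$. The gap is therefore at least $Nh\zeta/2=N^{-7/2}/3456>\delta$.

*Choosing the vectors.* We choose the vectors as the strategy runs. Each new vector is orthogonal to all earlier vectors and to all points sampled so far in $[0,3)$. When the strategy names its $j$-th sample point in $(\tau_k-\omega,\tau_k]$, with $j\le N/2$, we choose $u_{k,j}$ before answering. After the $(N/2)$-th such sample, we choose the rest of block $k$. If the total number of samples reaches $M=BN/2$, we choose all remaining vectors at once.

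Every answer depends only on vectors already chosen. Indeed, a link involving an unchosen vector has value $0$ at the sample point, and $\varphi$ vanishes near $0$. The linear term of block $k$ involves only $u_{k,1}$, and it vanishes with its derivatives for $t\le\tau_k-\omega$.

Suppose the total has not reached $M$ by time $\tau_k$, and fewer than $N/2$ samples fell in $(\tau_k-\omega,\tau_k]$. We then choose all remaining vectors orthogonal to $x(\tau_k)$ as well, and extend $f$ by zero after time $3$. The strategy violates both the gradient requirement and the gap requirement at $\tau_k$.

A successful strategy therefore takes at least $M=\Omega(\delta^{-1/2}\delta^{-2/7})$ samples in $[0,3)$. The construction needs at most $BN+M+1=O(\delta^{-11/14})$ dimensions. ∎
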